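# Horizon-Free Regret Bounds for Safe Reinforcement Learning via Within-Episode Cost Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies safe reinforcement learning in an unknown tabular constrained Markov decision process, where the expected cost of every episode must stay within a budget. Existing algorithms play Markov policies, or mixtures of them, and leave part of the budget unspent to absorb estimation error. We show that this margin is largely a cost of ignoring what happens inside the episode. Our results cover almost every time-homogeneous model with a binding constraint. Let $H$ be the horizon and $K$ the number of episodes, and suppose that the baseline policy has a safety margin of order $H$. When costs are noisy, every safe algorithm that plays Markov policies has regret $\Omega(\sqrt{HK})$ on each such instance. We propose an algorithm whose policies react to the cost incurred so far in the current episode. It has no constraint violation, and once $H$ exceeds an instance-dependent constant, its regret is $\mathcal O(\log^2H+\sqrt K\,\mathrm{polylog}\,K)$. The $\sqrt K$ term cannot be removed in general. If instead the episode length is geometric with mean $H$, as in the discounted setting, the regret is $\mathcal O(\log^2H)$ over infinitely many episodes.

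## 1 Introduction

Safe reinforcement learning (RL) concerns agents that must respect a safety requirement while they are still learning. The usual model is a constrained Markov decision process (CMDP), in which the agent maximizes expected reward subject to a budget $\bar C$ on expected cost (Altman, 1999).

Three kinds of guarantee have been studied. A bound on *cumulative violation* lets a cautious episode offset an unsafe one. A bound on *hard violation* forbids this offset but still permits unsafe episodes (Efroni et al., 2020). *Zero violation* requires that, with high probability, the policy of every episode is feasible. This is the appropriate notion when an episode is one patient or one journey.

Zero violation is achievable given a baseline policy whose cost is $\Delta$ below the budget. Liu et al. (2021) proved this with OptPess-LP, and Bura et al. (2022) improved the regret with DOPE. Yu et al. (2024) tightened the cost pessimism further. Their bound for DOPE+ is $\widetilde{\mathcal O}(\Delta^{-1}H^{2.5}S\sqrt{AK})$, where $S$ and $A$ count the states and actions. For $\Delta=\Omega(H)$, it matches the worst-case lower bound for step-dependent models in its dependence on $H$.

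These algorithms all choose a Markov policy, estimate its cost, and underspend by the width of a confidence interval. Even in a stationary and rapidly mixing environment, that width is about $\sqrt{H/k}$ in episode $k$. The agent therefore loses $\sqrt{HK}$ in total, and it keeps losing long after it knows which actions are best. Tighter estimators cannot prevent this. Gangrade et al. (2024) call the corresponding obstruction in safe bandits the *precision barrier*. We ask whether the barrier is intrinsic to safe RL.

> *Must the regret caused by safety in every episode grow with the horizon, and must it grow with the number of episodes?*

**Our Contributions.** The answer to both questions is no. Our results concern *regular* time-homogeneous CMDPs (Definition 1), a class that contains almost every model with a binding constraint.

- Any safe algorithm whose policies ignore the costs of the current episode has regret $\Omega(\sqrt{HK})$, on every regular instance with independent cost noise (Theorem 4). This covers all the algorithms above.
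- For episodes of fixed length $H$, our algorithm SECT has zero violation and regret $\mathcal O(\log^2H+\sqrt K\,\mathrm{polylog}\,K)$ (Theorem 3a). The $\sqrt K$ term does not depend on $H$, although the reward of an episode is of order $H$. It is optimal up to logarithmic factors (Theorem 5).
- For episodes of geometric length, SECT has zero violation and regret bounded independently of $K$ (Theorem 3b). The key is a policy whose cost error is the *cube* of the model error (Theorem 1).

Thus Markov policies suffice for planning in a CMDP, but they are suboptimal by an unbounded factor for learning it safely.

**Table 1.** Dependence of the regret on $H$ and $K$ under zero violation when $\Delta=\Omega(H)$.

| Algorithms | Models | Episode length | Regret |
|---|---|---|---|
| OptPess-LP, DOPE | all | fixed | $\widetilde{\mathcal O}(H^2\sqrt K)$ |
| DOPE+ | all | fixed | $\widetilde{\mathcal O}(H^{1.5}\sqrt K)$ |
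| Any with Markov policies (Theorem 4) | regular | either | $\Omega(\sqrt{HK})$ |
| Any (Theorem 5) | regular | fixed | $\Omega(\sqrt K)$ |
| **SECT** | regular | fixed | $\mathcal O(\log^2H+\sqrt K\,\mathrm{polylog}\,K)$ |
| **SECT** | regular | geometric | $\mathcal O(\log^2H)$ |

An optimal policy of a regular CMDP randomizes between two actions in a single state. We replace this randomization by feedback: take the cheaper action when the episode is over budget, and the other one otherwise. This costs no reward, and it holds the spending near its target even under a wrong model. With a fixed length, the problem then reduces to safe learning on the last $\mathcal O(\log K)$ steps. With a geometric length, a small sensitivity to the model remains, and we cancel it using two samples from the start of the episode.

Our bounds are instance-dependent, and they do not improve the worst case over step-dependent models. Appendix A discusses related work and the origins of our tools.

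## 2 Problem Setting

There are $S$ states, $A$ actions and a known initial distribution $p$. Playing the pair $z=(s,a)$ produces an *outcome* $(r,c,s')$, consisting of a reward, a cost and a next state. Its law $P(\cdot\mid z)$ is unknown and does not depend on the step. Rewards and costs lie in $[0,1]$ and have means $f(z)$ and $g(z)$. Replacing each by a coin with the same mean, we take them to be binary, so there are $4S$ outcomes. For two models, let $\|P-Q\|=\max_z\|P(\cdot\mid z)-Q(\cdot\mid z)\|_1$. We write $\mathrm{sp}(v)=\max v-\min v$.

An episode has steps $t=0,\dots,T-1$. We consider two cases, both with $\mathbb ET=H$.

- *Fixed length:* $T=H$.
- *Geometric length:* the episode ends after each step with probability $1/H$. Expected totals are then discounted sums with $\gamma=1-1/H$.

A *policy* chooses actions using the history of the current episode and private randomness. Its expected total reward and cost are $V_f^\pi(P)$ and $V_g^\pi(P)$. We omit $P$ for the true model. Given $\bar C\in(0,H)$, let $\bar c=\bar C/H$ and $\mathrm{OPT}=\max\{V_f^\pi:V_g^\pi\le\bar C\}$. A Markov policy attains this maximum (Altman, 1999). The agent chooses $\pi_k$ before episode $k$, and

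$$\mathrm{Regret}(K)=\sum_{k=1}^K(\mathrm{OPT}-V_f^{\pi_k}),\qquad \mathrm{Violation}(K)=\sum_{k=1}^K\max\{0,V_g^{\pi_k}-\bar C\}.$$

In particular, no episode can compensate for another.

**Assumption 1.** The agent is given a Markov policy $\pi_b$ and a number $\bar C_b$ that bounds its expected episode cost from every initial state. Moreover, $\Delta:=\bar C-\bar C_b\ge2$.

Yu et al. (2024) instead assume that the exact cost of $\pi_b$ from $p$ is known.

A *basis* is a pair $(\pi^-,\pi^+)$ of deterministic stationary policies that differ in exactly one state. Let $\mathcal Z$ be the set of $S+1$ pairs that they use.

**Definition 1.** For an integer $L$, a model is *$L$-regular* with basis $(\pi^-,\pi^+)$ if the following hold.

- **(R1)** Under each of $\pi^-$, $\pi^+$ and the uniform policy, all entries of the $L$-step transition matrix are at least $1/L$.
- **(R2)** The long-run average costs satisfy $J^-\le\bar c-1/L$ and $J^+\ge\bar c+1/L$.
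- **(R3)** Let $R^\pm$ be the long-run average rewards and $\lambda=(R^+-R^-)/(J^+-J^-)$. Let $\rho$ and $h$ be the gain and bias of $\pi^-$ for the reward $f-\lambda g$. Then $\lambda\ge1/L$, and the quantity
$$\mathrm{gap}(s,a):=\rho+h(s)-f(s,a)+\lambda g(s,a)-\mathbb E[h(s')\mid s,a]$$
is at least $1/L$ for every $(s,a)\notin\mathcal Z$.

The parameter $L$ depends on $P$ and $\bar c$, but not on $H$ or $K$. The agent knows neither $L$ nor the basis.

Appendix B.1 shows that the gap vanishes on $\mathcal Z$, and that $S\le L$, $\lambda\le L/2$ and $\mathrm{sp}(h)\le2L^3$. Summing the definition of the gap along an episode gives, for every policy,

$$V_f^\pi-\lambda V_g^\pi=\rho\,\mathbb ET+\mathbb E\Big[h(s_0)-h(s_T)-\sum_{t<T}\mathrm{gap}(z_t)\Big].\tag{1}$$

**Remark 1.** Regularity is generic. Fix $\bar c$, and consider the models whose long-run constraint is strictly feasible and lowers the optimal reward. For Lebesgue-almost every such model, all transitions are positive and no deterministic policy has average cost $\bar c$. An optimal policy then randomizes in exactly one state (Beutler and Ross, 1985). This gives a basis with $\lambda>0$ and nonnegative gaps. A zero gap at $z\notin\mathcal Z$ would determine $f(z)$ from the other parameters, which is a null event. Hence almost every such model is $L$-regular for some $L$.

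Throughout, $C_0$ and $C_1$ are sufficiently large absolute constants.

## 3 Model Estimators and Cost Tracking

Section 3.1 gives the confidence sets, Section 3.2 the feedback rule, and Section 3.3 the cubic cost pessimism.

### 3.1 Confidence Sets

For $\delta\in(0,1)$, let $e_\delta(0)=2$ and

$$e_\delta(n)=\min\Big\{2,\sqrt{\big(8S+2\ln(2SAn^2/\delta)\big)/n}\Big\}.\tag{2}$$

By Fact 1 in Appendix F, with probability at least $1-\delta$ the following holds for all $z$ and $n$: the empirical law of the first $n$ outcomes of $z$ is within $\ell_1$ distance $e_\delta(n)$ of $P(\cdot\mid z)$.

Let $N(\epsilon)$ be the least $n$ with $e_{\delta/(8H)}(n)\le\epsilon$. Then $N(\epsilon)=\mathcal O(\epsilon^{-2}(S+\ln(AH/(\delta\epsilon))))$. The *$\epsilon$-estimate* of $P(\cdot\mid z)$ is the empirical law of the first $N(\epsilon)$ outcomes of $z$.

The next lemma lets us certify regularity from data. Put $\epsilon_L=1/(60L^7)$.

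**Lemma 1.** If $Q$ is $L$-regular and $\|Q'-Q\|\le\epsilon_L$, then $Q'$ is $2L$-regular with the same basis.

### 3.2 Tracking the Budget

The *tracking rule* keeps an account $x_t$ of overspending and plays

$$\pi^-\ \text{ if }x_t>0,\qquad \pi^+\ \text{ if }x_t\le0.$$

For fixed length, the update is $x_{t+1}=x_t+c_t-\bar c$.

For geometric length, the account is an integer in $[-B,B]$, where $B=\lfloor H/(8L)\rfloor$. Let $y_{t+1}$ be an unbiased random rounding of $(x_t+c_t-\bar c)/\gamma$ to an adjacent integer. Let $x_{t+1}$ be the point of $[-B,B]$ nearest to $y_{t+1}$, and call $Y_{t+1}=y_{t+1}-x_{t+1}$ the *overflow*. In the analysis we continue the trajectory forever and discount it. Summing
$$\mathbb E[\gamma^{t+1}(x_{t+1}+Y_{t+1})]=\mathbb E[\gamma^t(x_t+c_t-\bar c)]$$
over $t$ gives

$$V_g^\pi=\bar C-\mathbb Ex_0+\sum_{t\ge1}\gamma^t\,\mathbb EY_t.\tag{3}$$

So the model affects the cost only through the overflow.

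**Lemma 2.** Let the model be $L$-regular, let $H\ge C_0L^7$, and put $\mu=1/(32L^5)$. For both kinds of episode and from any initial state, the tracking rule satisfies
$$\mathbb Ee^{\mu|x_t|}\le3e^{\mu(|x_0|-t/(4L))}+300L^6.$$

**Lemma 3.** Assume in addition that $|x_0|\le H/(20L)$. Run the tracking rule for $H'\in[H/2,H]$ steps, or for a geometric episode, in which case put $H'=H$. Its expected cost is within $200L^6$ of $\bar cH'-x_0$. In the geometric case, $\mathbb E|Y_t|\le H^{-14}$ for all $t$.

### 3.3 Cubic Cost Pessimism

For a fixed $H$, any nonzero first-order sensitivity to the model still costs $\sqrt K$. The next theorem removes the first and second orders exactly. Write $\|\cdot\|_{\mathcal Z}$ for the distance between models restricted to the pairs in $\mathcal Z$.

**Theorem 1.** Consider geometric episodes with $H\ge C_0L^7$. Suppose that all models within $\epsilon_L$ of $\widehat P$ are $L$-regular with the same basis. Then for every $b\in[\bar C-1,\bar C]$ there is a finite-memory policy $\pi$, using only pairs in $\mathcal Z$, such that

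$$|V_g^\pi(Q)-b|\le\|Q-\widehat P\|_{\mathcal Z}^3\qquad\text{whenever }\|Q-\widehat P\|\le\epsilon_L.$$

It can be computed from $\widehat P$ in $\mathrm{poly}(H)$ time.

**Remark 2.** The pessimism term of DOPE+ decays as $N^{-1/2}$ in the number $N$ of samples. Theorem 1 allows a margin of order $N^{-3/2}$, which is summable over episodes.

### 3.4 Proof Outline of Theorem 1

By Lemma 3, the overflow term in (3) is tiny on a whole ball of models. It is a sum of polynomials in the model, so its derivatives are tiny as well.

The policy begins by sampling two random pairs of $\mathcal Z$. From these samples it forms a nearly unbiased estimate of a chosen quadratic polynomial in $Q-\widehat P$, and it credits this estimate to the account. A fixed-point argument chooses the polynomial so that it cancels the second-order Taylor expansion of all remaining errors.

## 4 Algorithm

SECT has two stages. The first certifies a basis. When the horizon is long, it does so early in an episode and starts tracking at once, because a single episode of $\pi_b$ could already cost order $H$. The second stage exploits the basis.

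For fixed length, the second stage uses a *planner* on the last $\ell$ steps. Its inputs are an initial distribution, a budget $b$, and a policy $\pi_0$ whose expected cost is at most $b-1$. It uses only the samples that it collected itself in earlier episodes.

Let $\widetilde P_k$ be the empirical model of these samples, and let $e_k(z)$ be the radius $e_{\delta/8}$ at the current count of $z$. Put $U^\pi=\ell\,\mathbb E^\pi_{\widetilde P_k}\sum_te_k(z_t)$. The planner solves

$$\max_{\pi\text{ Markov}}\big\{V_f^\pi(\widetilde P_k)+U^\pi\ :\ V_g^\pi(\widetilde P_k)-U^\pi\le b\big\},$$

which is a linear program in the occupancy measure. With $\pi$ the solution, it follows $\pi_0$ with probability $2U^\pi/(1+2U^\pi)$ and $\pi$ otherwise. This mixing idea is taken from Stradi et al. (2025).

---

**Algorithm 1: Safe Exploration with Cost Tracking (SECT)**

**Stage 1.** In each episode, until a basis is certified:

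1. Play uniformly random actions for up to $m=\lfloor\Delta/2\rfloor$ *exploration steps*.
2. After each such step, consider in increasing order those $\bar L\in\{8,16,32,\dots\}$ for which the $\epsilon_{\bar L}$-estimate of every pair is available. If this estimate is $\bar L/4$-regular, certify its basis together with $\bar L$, and stop exploring.
3. If certification occurred after $\tau\le H/(32\bar L)$ steps of this episode and $H\ge C_0\bar L^7$, finish the episode by tracking from $x_0=\tau+200\bar L^6+1$. Otherwise finish it by starting $\pi_b$.

**Stage 2.** If $H<C_0\bar L^7$, always play $\pi_b$. Otherwise proceed as follows.

*Fixed length.* Let $G=\lceil C_1\bar L^5\ln(2K\bar L)\rceil$ and $\ell=4\bar LG$. If $H\le\ell$, give each whole episode to the planner, with horizon $H$ and inputs $(p,\bar C,\pi_b)$. If $H>\ell$, then in each episode:

1. Track for $n=H-\ell$ steps from $x_0=1/K$.
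2. If $|x_n|\le G$, call the planner with inputs $(s_n,\ \bar c\ell-x_n,\ \pi^-)$. Otherwise follow $\pi^-$.

*Geometric length.* For phases $i=0,1,\dots$, let $\varepsilon_i=2^{-i}\epsilon_{\bar L}$.

1. Let $\widehat P$ consist of the $\varepsilon_i$-estimates on $\mathcal Z$ and the $\varepsilon_0$-estimates elsewhere.
2. Play the policy of Theorem 1 with $b=\bar C-\varepsilon_i^3$ in each episode, until every pair in $\mathcal Z$ has $N(\varepsilon_{i+1})$ samples.

---

The tracking rule and Theorem 1 are used with $L=\bar L$. If a subroutine is undefined, the agent plays $\pi_b$. This does not happen on the good events below.

The regularity test is efficient. For a regular model, the average-reward linear program has a unique solution, and its support is $\mathcal Z$. It therefore suffices to solve that program and check (R1)–(R3).

Let $X_k$ be the sum of $e_k(z_t)$ over the steps of episode $k$ that the planner controls. Let $\mathbb E_k$ denote expectation given the earlier episodes.

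**Lemma 4.** With probability at least $1-\delta/4$, the following hold.

1. For every $k$ and every valid input, the planner's expected cost is at most $b$. Its expected reward is at least the optimum for budget $b$ minus $40\ell^5\,\mathbb E_k[X_k\mid\text{input}]$.
2. $\sum_{k\le K}\mathbb E_kX_k\le\mathrm{poly}(\ell,S,A,\ln(K/\delta))\sqrt K$.

## 5 Regret Analysis of SECT

Safety does not require regularity.

**Theorem 2.** For every model satisfying Assumption 1, SECT has zero violation with probability at least $1-\delta$. For geometric length, this holds over infinitely many episodes.

**Theorem 3.** Suppose in addition that $P$ is $L$-regular, $H\ge C_0(16L)^7$ and $\Delta\ge2L+2$. With probability at least $1-\delta$, SECT has zero violation and satisfies the following.

(a) For fixed length,
$$\mathrm{Regret}(K)\le\frac H\Delta\,\mathrm{poly}(L,A)\ln^2\frac H\delta+\mathrm{poly}\Big(L,A,\ln\frac K\delta\Big)\sqrt K.$$

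(b) For geometric length,
$$\sup_{K\ge1}\mathrm{Regret}(K)\le\frac H\Delta\,\mathrm{poly}(L,A)\ln^2\frac H\delta.$$

The polynomials are universal, and the threshold on $H$ involves neither $K$ nor $\delta$.

Call a policy *cost-blind* if it does not use the costs observed in the current episode. Markov policies and their mixtures are cost-blind. An algorithm that plays such policies may still use all the data from earlier episodes.

**Theorem 4.** Let $P$ be $L$-regular and satisfy Assumption 1. Suppose that each cost is independent of the reward and next state given the pair, and that $\sigma\le g\le1-\sigma$ for some $\sigma>0$. Let $H\ge16L^5$ and $HK\ge1/\sigma$, with either kind of episode. Consider an algorithm that plays cost-blind policies and has zero violation with probability at least $1-\delta$ on every model satisfying Assumption 1. Then on $P$, with probability at least $3/4-\delta$,
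$$\mathrm{Regret}(K)\ge\frac{\Delta}{32LH}\sqrt{\sigma HK}.$$

**Theorem 5.** For every fixed length $H\ge8$ and every $K$, there are two $16$-regular models with $S=2$, $A=4$ and $\Delta=H/4$ that have the following property. On one of them, with probability at least $1/10$, any given algorithm either violates the constraint or has regret at least $\sqrt K/700$.

### 5.1 Constraint Violation Analysis

We state one lemma for Stage 1 and one for each version of Stage 2.

**Lemma 5.** With probability at least $1-\delta/2$, the following hold.

1. Every $\epsilon$-estimate has error at most $\epsilon$.
2. If a basis is certified, then $P$ is $\bar L/2$-regular with that basis.
3. Every episode of Stage 1 is safe.
4. Under the hypotheses of Theorem 3, Stage 1 ends with $\bar L<16L$ within $n_0=\mathrm{poly}(L,A)\ln(H/\delta)$ exploration steps. Its regret is $\mathcal O((L^7+H/\Delta)n_0^2)$.

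In the next two lemmas, assume items 1 and 2 of Lemma 5, and assume $H\ge C_0\bar L^7$.

**Lemma 6.** For fixed length, on the event of Lemma 4, every episode $k$ of Stage 2 is safe and satisfies
$$\mathrm{OPT}-V_f^{\pi_k}\le5\bar L/K+40\ell^5\,\mathbb E_kX_k.$$

**Lemma 7.** For geometric length, every episode $k$ of phase $i$ is safe and satisfies $\mathrm{OPT}-V_f^{\pi_k}\le\bar L\varepsilon_i^3$.

Any episode not covered by these lemmas uses $\pi_b$. A union bound therefore proves Theorem 2.

### 5.2 Regret Decomposition

We prove Theorem 3 by splitting the regret between the two stages. Lemma 5 bounds Stage 1 by the term containing $\ln^2(H/\delta)$.

For fixed length, sum Lemma 6 over $k$ and apply item 2 of Lemma 4. Since $\ell=\mathcal O(L^6\ln(KL))$ and $S\le L$, this proves (a).

For geometric length, the policy of Theorem 1 samples any given pair of $\mathcal Z$ with probability at least $1/(2(S+1))$ per episode (Appendix B.4). By Fact 2, with probability at least $1-\delta/4$, every phase $i$ lasts $\mathcal O(\bar L(N(\varepsilon_{i+1})+\ln(2^i\bar L/\delta)))$ episodes. By Lemma 7, the regret of all phases together is at most

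$$\sum_{i\ge0}\mathcal O\Big(\bar L^2\varepsilon_i\Big(\bar L+\ln\frac{AH}{\delta\varepsilon_i}\Big)\Big)=\mathcal O\Big(\ln\frac{AH}\delta\Big).$$

This proves (b). ∎

**Remark 3.** On a model that is not regular, Stage 1 may never end. For fixed length, one can abandon it after $\lceil\sqrt K\rceil$ episodes and give whole episodes to the planner, and do the same when $H<C_0\bar L^7$. The regret is then $\mathrm{poly}(S,A,H,\ln(K/\delta))\sqrt K$ on every model. Under the hypotheses of Theorem 3 and on the good event, abandonment requires $m\sqrt K\le n_0$. In that case $HK\le4(H/\Delta)n_0^2$, so bound (a) still holds.

## 6 An Example

Consider the transitions and mean rewards and costs of the three-state cycle used by Yu et al. (2024), with $\bar c=0.6$. Action $a_1$ advances with probability $0.2$ and has no reward or cost. Action $a_2$ advances with probability $0.8$, costs $1$, and earns $j/3$ in state $s_j$.

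Let $\pi^+$ play $a_2$ everywhere, and let $\pi^-$ differ from it only in $s_1$. Then $(J^-,R^-)=(1/3,5/18)$ and $(J^+,R^+)=(1,2/3)$, so $\lambda=7/12$ and $\rho=1/12$. The expected sum of $f-\lambda g-\rho$ until leaving $s_j$ is $-5/12$ under $a_1$ and $5(j-2)/12$ under $a_2$. The actions tie in $s_1$, and $a_1$ is strictly worse elsewhere, so the instance is regular.

Tracking here means playing $a_1$ in $s_1$ whenever the episode is over budget. The horizon $H=30$ of their experiment is far below the threshold that we prove.

## 7 Conclusion

For generic time-homogeneous CMDPs, the $\sqrt{HK}$ cost of pessimism can be avoided by reacting to costs within the episode. The regret becomes horizon-free for episodes of fixed length, and bounded in $K$ for episodes of geometric length.

Our polynomials in $L$ have high degree, and we have not optimized them. The correct horizon threshold remains open, as do the cases of several constraints and of optimal policies with transient states.

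## References

- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.
- F. Beutler and K. Ross. Optimal policies for controlled Markov chains with a constraint. *J. Math. Anal. Appl.*, 1985.
- A. Bura et al. DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. *NeurIPS*, 2022.
- N. Carrara et al. Budgeted reinforcement learning in continuous state space. *NeurIPS*, 2019.
- Y. Efroni, S. Mannor, and M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
- A. Gangrade, T. Chen, and V. Saligrama. Safe linear bandits over unknown polytopes. *COLT*, 2024.
- S. Ganguly and A. Ghosh. Provably efficient sample complexity for robust CMDP. arXiv:2511.07486, 2025.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.
- J. Jiang and Y. Ye. Achieving instance-dependent sample complexity for constrained Markov decision process. arXiv:2402.16324, 2024.
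- T. Kitamura et al. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. *NeurIPS*, 2025.
- R. Kumar and R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. *NeurIPS*, 2022.
- T. Liu et al. Learning policies with zero or bounded constraint violation for constrained MDPs. *NeurIPS*, 2021.
- D.-J. Ma and A. Makowski. A class of steering policies under a recurrence condition. *IEEE CDC*, 1988.
- L. Mackey, V. Syrgkanis, and I. Zadik. Orthogonal machine learning: Power and limitations. *ICML*, 2018.
- J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
- K. Ross. Randomized and past-dependent policies for Markov decision processes with multiple constraints. *Oper. Res.*, 1989.
- A. Sootla et al. Sauté RL: Almost surely safe reinforcement learning using state augmentation. *ICML*, 2022.
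- F. E. Stradi, M. Castiglioni, A. Marchesi, and N. Gatti. Learning adversarial MDPs with stochastic hard constraints. *ICML*, 2025.
- T. Weissman et al. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs report, 2003.
- K. Yu, S. Bae, and D. Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.
- K. Yu, D. Lee, W. Overman, and D. Lee. Improved regret bound for safe reinforcement learning via tighter cost pessimism and reward optimism. arXiv:2410.10158, 2024.
- Q. Zuo and F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.
- Q. Zuo, F. E. Stradi, L. Xue, and S. Vakili. Instance-dependent regret for CMDPs with step-wise constraints. arXiv:2610.02520, 2026.

## Appendix A. Related Work

**Zero Constraint Violation.** Safety in every episode has been extended to adversarial rewards (Stradi et al., 2025; Zuo and Stradi, 2026) and to linear MDPs (Kitamura et al., 2025). These bounds are of order $\mathrm{poly}(H)\sqrt K$.

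**Instance-Dependent Rates.** Gangrade et al. (2024) show that regret and roundwise violation cannot both be $o(\sqrt K)$ in safe linear bandits, even with large gaps. Theorem 4 adapts their two-point argument. Jiang and Ye (2024) obtain logarithmic rates for CMDPs by identifying an optimal basis and re-solving, without requiring feasibility in each episode. We take the idea of basis identification from that line of work. Zuo et al. (2026) study the different model of step-wise constraints.

**Budget Feedback.** Switching between two policies according to the running cost is the steering idea of Ma and Makowski (1988) and Ross (1989). Kumar and Kleinberg (2022) use similar control for bandits with knapsacks. Budget-augmented states appear in Carrara et al. (2019), Sootla et al. (2022), Ganguly and Ghosh (2025) and Yu et al. (2026). Lemma 2 is a drift bound in the style of Hajek (1982). The cancellation in Theorem 1 parallels higher-order influence functions and orthogonal moments (Robins et al., 2008; Mackey et al., 2018). Our contribution is to use feedback to overcome the precision barrier while keeping every episode exactly feasible.

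## Appendix B. Missing Proofs for Sections 2 and 3

### B.1 Consequences of Regularity

Let $M$ be a transition matrix such that all entries of $M^L$ are at least $1/L$. Then $S\le L$, and all higher powers have the same lower bound. Hence $L$-regularity implies $L'$-regularity for $L'\ge L$.

Moreover, $\mathrm{sp}(M^Lv)\le(1-1/L)\,\mathrm{sp}(v)$ for every $v$. A reward vector $u$ with gain $J$ therefore has a bias $w=\sum_t(M^tu-J)$ that satisfies

$$J+w=u+Mw,\qquad \mathrm{sp}(w)\le L^2\,\mathrm{sp}(u).\tag{4}$$

In particular, the expected cost of $\pi^\pm$ over $T$ steps is within $L^2$ of $J^\pm\,\mathbb ET$.

By (R2), $\lambda\le L/2$, so (4) gives $\mathrm{sp}(h)\le2L^3$. The gap vanishes on the pairs of $\pi^-$ by (4). By the choice of $\lambda$, the policy $\pi^+$ also has gain $\rho$, so the gap averages to zero under its stationary law. That law has full support, so the gap also vanishes on the remaining pair of $\mathcal Z$.

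### B.2 Proof of Lemma 1

Let $\epsilon=\epsilon_L$. The entries of the $L$-step matrices change by at most $L\epsilon\le1/(2L)$. This gives (R1) for $2L$.

Let $u$ be the mean reward or the mean cost. Let $J,w$ be its gain and bias under $\pi^-$ or $\pi^+$ in $Q$. Along that policy, $u'+Q'w-w=J+d$ with $\|d\|_\infty\le\epsilon L^2$. The changes in $J$ and $w$ are thus the gain and bias of $d$ in $Q'$. By (4),
$$|J'-J|\le\epsilon L^2,\qquad\mathrm{sp}(w'-w)\le8\epsilon L^4.$$
This gives (R2) for $2L$. It also gives $|\lambda'|\le L$ and $|\lambda'-\lambda|\le2\epsilon L^3(1+L/2)\le3\epsilon L^4$.

For $\pi^-$, let $D_u(s,a)=u(s,a)+Qw(s,a)-w(s)-J$. Then $|D_u|\le2L^2$ and $|D_u'-D_u|\le10\epsilon L^4$. Since $\mathrm{gap}=\lambda D_g-D_f$, each gap changes by at most $26\epsilon L^6\le1/(2L)$. This gives (R3) for $2L$. ∎

### B.3 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** In both cases $|x_{t+1}-x_t|\le3$. In the geometric case, division by $\gamma$ changes the increment by at most $(B+1)/(H-1)\le1/(2L)$, and clipping can only lower the account when $x_t>0$.

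Let $w$ be the cost bias of $\pi^-$, and put $Z_t=x_{t+1}-x_t+w(s_{t+1})-w(s_t)$. Then $|Z_t|\le4L^2$. On $\{x_t>0\}$, the conditional mean of $Z_t$ is at most $J^--\bar c+1/(2L)\le-1/(2L)$. On this event, Hoeffding's lemma gives
$$\mathbb E[e^{\mu Z_t}\mid\text{past}]\le e^{-\mu/(2L)+8\mu^2L^4}=e^{-\mu/(4L)}=:q.$$
Hence $\mathbb E\prod_{i=j}^{t-1}\mathbf 1\{x_i>0\}e^{\mu Z_i}\le q^{t-j}$ for all $j\le t$.

If $x_t>0$, let $j$ be the least index with $x_j,\dots,x_t>0$. Then $j=0$ or $x_j\le3$, and $x_t\le x_j+L^2+\sum_{i=j}^{t-1}Z_i$. Summing over the possible values of $j$ gives
$$\mathbb E[e^{\mu x_t}\mathbf 1\{x_t>0\}]\le e^{\mu(L^2+3)}\Big(e^{\mu|x_0|}q^t+\frac1{1-q}\Big).$$
Here $e^{\mu(L^2+3)}\le1.14$ and $1/(1-q)\le129L^6$. The event $\{x_t\le0\}$ is treated symmetrically with $\pi^+$. Adding the two bounds proves the lemma. ∎

**Proof of Lemma 3.** For fixed length, the total cost is $\bar cH'-x_0+x_{H'}$. Since $|x_0|\le H'/(4L)$, Lemma 2 and Jensen's inequality give $\mathbb E|x_{H'}|\le\mu^{-1}\ln(303L^6)\le200L^6$.

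For geometric length, $|x_0|\le B/2$ and $|Y_{t+1}|\le3\cdot\mathbf 1\{|x_t|\ge B-3\}$. By Lemma 2,
$$\mathbb E|Y_{t+1}|\le909L^6e^{-\mu(B/2-3)}\le1100L^6e^{-H/(512L^6)}\le H^{-14}.$$
The last step uses $H/L^6\ge C_0^{6/7}H^{1/7}$. The claim on the cost now follows from (3). ∎

### B.4 Proof of Theorem 1

Fix a reference outcome $o_0$. Use the coordinates $\theta_{z,o}=Q(o\mid z)-\widehat P(o\mid z)$ for $z\in\mathcal Z$ and $o\ne o_0$. Let $\Theta$ be the convex set of coordinates of the models within $\epsilon_L$ of $\widehat P$.

Put $\eta=H^{-14}$. Since $S\le L$ and $H\ge C_0L^7$, we have $(S+1)^3\le H$ and $8/\epsilon_L\le H$. There are also at most $H$ monomials $\theta^\alpha$ of degree at most two.

**Step 1: a family of policies.** The episode starts with two slots of $\lfloor H/(128L)\rfloor$ steps each. Let $n$ be their total length. In slot $j\in\{1,2\}$, draw a target $z_j$ uniformly from $\mathcal Z$ and follow a basis policy that uses $z_j$. If $o_j$ is the first outcome of $z_j$ in the slot, set
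$$\hat\theta^{(j)}_{z,o}=(S+1)\,\mathbf 1\{z_j=z\}\big(\mathbf 1\{o_j=o\}-\widehat P(o\mid z)\big).$$
If the target is missed, set $\hat\theta^{(j)}=0$.

By (R1), a miss has probability at most $(1-1/L)^{\lfloor(n/2-1)/L\rfloor}\le\eta$. The episode survives the first slot with probability at least $3/4$. So each pair of $\mathcal Z$ is sampled with probability at least $1/(2(S+1))$, as used in Section 5.2.

To the monomials $1$, $\theta_i$ and $\theta_i\theta_{i'}$, associate the statistics $\psi_\alpha=1$, $\hat\theta^{(1)}_i$ and $\hat\theta^{(1)}_i\hat\theta^{(2)}_{i'}$. These satisfy $|\psi_\alpha|\le H$. If each miss were replaced by a fresh draw from $Q(\cdot\mid z_j)$, the two vectors $\hat\theta^{(j)}$ would be independent with mean $\theta$. Therefore

$$|\mathbb E\psi_\alpha-\theta^\alpha|\le2H\eta\quad\text{on }\Theta.\tag{5}$$

For a coefficient vector $v$ with $\|v\|_1\le1/H$, define $\pi_v$ as follows.

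- Start the account at an unbiased rounding of $\bar C-b$, and update it during the two slots.
- At the end of the slots, draw $\xi\in\{-1,1\}$ with conditional mean $\sum_\alpha v_\alpha\psi_\alpha$.
- Subtract $\gamma^{-n}\xi$ before the rounding that defines $y_n$.
- Follow the tracking rule from step $n$ on.

For $t\le n$ we have $|y_t|\le3n+3\le H/(20L)$, so there is no overflow up to step $n$. Lemma 3, applied from step $n$, gives $\mathbb E|Y_t|\le\eta$ for all $t$ and all $\theta\in\Theta$.

**Step 2: the cost.** The subtraction adds $\mathbb E\xi$ to the right side of (3). Thus
$$V_g^{\pi_v}(Q)=b+\sum_\alpha v_\alpha\theta^\alpha+F_v(\theta),$$
where
$$F_v(\theta)=\sum_\alpha v_\alpha(\mathbb E\psi_\alpha-\theta^\alpha)+\sum_{t\ge1}\gamma^t\,\mathbb EY_t.$$
The function $F_v$ is affine in $v$, because the policy depends on $v$ only through the law of $\xi$.

**Step 3: derivatives.** Let $\phi$ be a polynomial of degree at most $t$ with $|\phi|\le1$ on $\Theta$. For $\theta,\theta'\in\Theta$, Fact 3 applied along the segment between them gives $|\nabla\phi(\theta)\cdot(\theta'-\theta)|\le2t^2$.

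Let $\theta^{[z,o]}\in\Theta$ be obtained by mixing row $z$ of $\widehat P$ with a point mass at $o$, with weight $\epsilon_L/2$ on the point mass. Then $\theta^{[z,o]}-\theta^{[z,o_0]}$ is $\epsilon_L/2$ times the coordinate vector of $(z,o)$. Every partial derivative of $\phi$ is therefore at most $8t^2/\epsilon_L\le Ht^2$ in absolute value on $\Theta$. By iteration, the partial derivatives of order at most three are bounded by $H^3t^6$.

Now $\mathbb EY_t$ is a polynomial in $\theta$ of degree at most $t$, and it is bounded by $\eta$. The first sum in $F_v$ has degree at most $H$, and it is bounded by $2\eta$ by (5). Also $\sum_t\gamma^tt^6\le720H^7\le H^8$. Differentiating term by term, all partial derivatives of $F_v$ of order zero to three are bounded on $\Theta$ by
$$(2H^9+H^{11})\eta\le H^{-2}.$$

**Step 4: cancellation.** Let $\mathcal T(v)$ be the coefficient vector of the second-order Taylor polynomial of $F_v$ at $0$. By Step 3, $\|\mathcal T(v)\|_1\le H\cdot H^{-2}$. So $v\mapsto-\mathcal T(v)$ is an affine map of the ball $\{\|v\|_1\le1/H\}$ into itself, and it has a fixed point.

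At this fixed point, $V_g^{\pi_v}(Q)-b$ is the Taylor remainder of $F_v$. Hence
$$|V_g^{\pi_v}(Q)-b|\le H^{-2}\|\theta\|_1^3\le H^{-2}(S+1)^3\|Q-\widehat P\|_{\mathcal Z}^3\le\|Q-\widehat P\|_{\mathcal Z}^3.$$

Finally, $\pi_v$ has $\mathrm{poly}(H)$ memory states. Its cost and the first two derivatives of its cost at $\widehat P$ are obtained from its linear Bellman equations and their derivatives. This determines $\mathcal T$, and a fixed point is found by linear programming. ∎

## Appendix C. Missing Proofs for Section 4

**Proof of Lemma 4.** The planner's confidence radii are all valid with probability at least $1-\delta/8$. Assume that they are.

Couple the trajectories of a policy under $P$ and $\widetilde P_k$. They separate with probability at most $\frac12\mathbb E\sum_te_k(z_t)$, where the expectation may be taken under either model. So the reward and the cost of $\pi$ differ between the two models by at most $U^\pi$. Since $e_k\le2$, the same coupling gives
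$$U^\pi\le\ell(1+\ell)\,\mathbb E^\pi_P\sum_te_k(z_t).$$

The true optimal Markov policy is feasible for the linear program. Let $\pi$ be the solution and $U=U^\pi$. Then $\pi$ has true cost at most $b+2U$, and its true reward is at most $2U$ below the optimum.

With $\alpha=2U/(1+2U)$, the mixture costs at most $(1-\alpha)(b+2U)+\alpha(b-1)=b$. It loses at most $2U+\alpha\ell\le2U(1+\ell)$. Since $U\le2\ell^2$, we have $1-\alpha\ge1/(1+4\ell^2)$. The loss is therefore at most
$$2\ell(1+\ell)^2(1+4\ell^2)\,\mathbb E_k[X_k\mid\text{input}]\le40\ell^5\,\mathbb E_k[X_k\mid\text{input}].$$

For item 2, the planner's $j$-th visit to a pair uses a count of at least $j-\ell$. By (2) and the Cauchy–Schwarz inequality,
$$\sum_{k\le K}X_k\le2\ell SA+2\sqrt{SA\ell K\big(8S+2\ln(16SA\ell^2K^2/\delta)\big)}.$$
Since $X_k\le2\ell$, Fact 2 with failure probability $\delta/8$ completes the proof. ∎

## Appendix D. Detailed Proofs for the Regret Analysis

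### D.1 Proof of Lemma 5

**The good event.** Let $\mathcal E_1$ be the event in item 1. It fails with probability at most $\delta/(8H)$. On $\mathcal E_1$, Lemma 1 gives item 2. If $P$ is $L$-regular, Lemma 1 also shows that the test succeeds for every $\bar L\ge8L$. Stage 1 then ends with $\bar L<16L$ once every pair has $N(\epsilon_{16L})$ samples.

Under the hypotheses of Theorem 3, $m\ge L+1$. Split the exploration steps into consecutive blocks of length $2L+1$. Within the first $L+1$ steps of a block, there is a step from which the current episode allows at least $L+1$ exploration steps. By (R1) and $\gamma^L\ge1/2$, each block plays a given pair, or ends the stage, with conditional probability at least $1/(2LA)$.

By Fact 2, there is
$$n_0=\mathcal O\big(L^2A\,(N(\epsilon_{16L})+\ln(SAH/\delta))\big)$$
for which the following event $\mathcal E_2$ fails with probability at most $\delta/(8H)$: within $n_0$ exploration steps, the stage ends or every pair has $N(\epsilon_{16L})$ samples. If the hypotheses of Theorem 3 do not hold, let $\mathcal E_2$ be the sure event.

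Put $\mathcal E=\mathcal E_1\cap\mathcal E_2$. The conditional probabilities $\mathbb P_k(\mathcal E^c)$ form a martingale with mean at most $\delta/(4H)$. By Doob's inequality, they all stay below $1/H$ with probability at least $1-\delta/4$. Assume this and $\mathcal E$.

**Safety.** Let $\nu\le m$ be the number of exploration steps in an episode. They cost at most $\nu$.

If the episode continues with $\pi_b$, the remainder has expected cost at most $\bar C_b\le\bar C-\nu-1$. If it continues by tracking with a correct certificate, Lemma 3 gives the same bound. If it has ended, its cost is at most $m\le\bar C-1$. An incorrect certificate has conditional probability at most $1/H$ and adds at most $H$. Hence $V_g^{\pi_k}\le\bar C$.

**Regret.** An episode of Stage 1 falls into one of four cases.

1. *The certificate is incorrect, or has $\bar L\ge16L$.* This has conditional probability at most $1/H$, so it contributes at most $1$.
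2. *A geometric episode ends during exploration.* This has probability $\mathbb E_k\nu/H$, so it contributes at most $\mathbb E_k\nu$.
3. *Otherwise, the episode continues with $\pi_b$.* Then $\nu\ge\min\{\Delta/4,H/(512L)\}$. The loss is at most $H\le(4H/\Delta+512L)\nu$.
4. *Otherwise, it continues by tracking.* By Lemma 3, the remainder has expected cost at least $\bar C-2\nu-400\bar L^6-1$, and it uses only zero-gap pairs. Apply (1) to the remainder and to the optimal policy. The loss is at most $\lambda(2\nu+400\bar L^6+1)+\nu+2\,\mathrm{sp}(h)=\mathcal O(L^7\nu)$.

Since $\nu\ge1$, the regret of the episode is $\mathcal O((L^7+H/\Delta)\,\mathbb E_k\nu)$. Moreover, $\mathbb E_k\nu\le n_0+m\,\mathbb P_k(\mathcal E^c)\le n_0+1$, and Stage 1 has at most $n_0$ episodes. ∎

### D.2 Proof of Lemma 6

Write $L$ for $\bar L$. If $H\le\ell$, the claim is Lemma 4. So let $H>\ell$ and $b=\bar c\ell-x_n$. The first $n$ steps cost exactly $\bar C-1/K-b$. By Lemma 2 and the choice of $G$,

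$$\mathbb E\big[(\ell+|x_n|)\mathbf 1\{|x_n|>G\}\big]\le(\ell+2/\mu)\,e^{-\mu G/2}\cdot304L^6\le1/K.\tag{6}$$

**Safety.** If $|x_n|\le G$, the $\ell$-step cost of $\pi^-$ is at most $\bar c\ell-4G+L^2\le b-1$. The planner's input is then valid, so it spends at most $b$ in expectation. Otherwise the last steps cost at most $\ell\le b+\ell+|x_n|$. By (6), $V_g^{\pi_k}\le\bar C$.

**An upper bound on OPT.** Define
$$u_j(s)=\max_\pi\mathbb E^\pi_s\Big[-h(s_j)-\sum_{t<j}\mathrm{gap}(z_t)\Big].$$
Since the gaps are nonnegative, $\max u_j$ is nonincreasing in $j$. Following $\pi^-$ for $L$ steps shows that $u_{j+L}\ge\min u_j+\mathrm{sp}(u_j)/L$. Hence $\mathrm{sp}(u_G)\le2L^3(1-1/L)^{\lfloor G/L\rfloor}\le1/K$. Since $H\ge G$, identity (1) gives

$$\mathrm{OPT}\le\lambda\bar C+H\rho+\mathbb Eh(s_0)+\min u_G+1/K.\tag{7}$$

**The last $\ell$ steps.** Put $\Phi=\lambda b+\ell\rho+h(s_n)+\min u_G$.

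Suppose that $|x_n|\le G$. Consider the two policies that follow $\pi^-$ or $\pi^+$ for $\ell-G$ steps and then attain $u_G$. The first costs at most $\bar c\ell-3G+L^2\le b$. The second costs at least $\bar c\ell+3G-L^2\ge b$. Some mixture of them costs exactly $b$, and by (1) its reward is at least $\Phi$. The planner therefore earns at least $\Phi-40\ell^5\,\mathbb E_k[X_k\mid\text{input}]$.

If $|x_n|>G$, the last steps earn at least $0\ge\Phi-3L(\ell+|x_n|)$.

**The whole episode.** By (1), the expected reward of the first $n$ steps is
$$\mathbb E\big[\lambda(\bar C-1/K-b)+n\rho+h(s_0)-h(s_n)\big].$$
When we add $\mathbb E\Phi$, the terms in $b$ and $h(s_n)$ cancel. Using (6) and (7),
$$\mathrm{OPT}-V_f^{\pi_k}\le(\lambda+1+3L)/K+40\ell^5\,\mathbb E_kX_k.\qquad∎$$

### D.3 Proof of Lemma 7

Every model within $\epsilon_{\bar L}$ of $\widehat P$ is within $2\epsilon_{\bar L}\le\epsilon_{\bar L/2}$ of $P$. By Lemma 1, it is $\bar L$-regular with the certified basis. Theorem 1 then gives $\bar C-2\varepsilon_i^3\le V_g^{\pi_k}\le\bar C$.

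Let $P'$ be the model that follows $P$ but, with probability $1/H$, redraws the next state from $p$. Since $\|P'-P\|\le2/H\le\epsilon_{\bar L/2}$, it is also $\bar L$-regular with the same basis. Denote its quantities by $\lambda',\rho',h',\mathrm{gap}'$.

A geometric episode of $P$ is a run of $P'$ stopped at the first redraw, and at that time $s_T\sim p$. In (1) for $P'$, the bias terms therefore cancel, and
$$V_f^\pi-\lambda'V_g^\pi=H\rho'-\mathbb E\sum_{t<T}\mathrm{gap}'(z_t).$$
So $\mathrm{OPT}\le\lambda'\bar C+H\rho'$. Since $\pi_k$ uses only $\mathcal Z$, its reward is $\lambda'V_g^{\pi_k}+H\rho'$. The difference is at most $2\lambda'\varepsilon_i^3\le\bar L\varepsilon_i^3$. ∎

## Appendix E. Proofs of the Lower Bounds

**Proof of Theorem 4.** Let $\epsilon=\frac18\sqrt{\sigma/(HK)}\le\sigma/8$. Obtain $P'$ from $P$ by changing the cost means to $g'=g+\epsilon(g-\bar C_b/H)$.

A cost-blind policy has the same law of states and actions in both models. Hence, from any initial state,
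$$V_g^\pi(P')-\bar C_b=(1+\epsilon)\big(V_g^\pi(P)-\bar C_b\big).$$
So $P'$ satisfies Assumption 1. Moreover, a cost-blind policy that is safe for $P'$ has $V_g^\pi(P)\le\bar C-\epsilon\Delta/2$.

The optimal value is a concave function of the budget. By (4), $V_g^{\pi^+}\ge\bar C+H/(2L)$. By (1), $V_f^{\pi^+}-\mathrm{OPT}\ge\lambda(V_g^{\pi^+}-\bar C)-4L^3$. The slope of the optimal value to the left of $\bar C$ is therefore at least $\lambda-8L^4/H\ge1/(2L)$. Each cost-blind policy that is safe for $P'$ thus loses at least $\epsilon\Delta/(4L)$ under $P$.

Each step contributes at most $4\epsilon^2/\sigma$ to the relative entropy between the two runs, and the expected number of steps is $HK$. The total is at most $1/16$. By Pinsker's inequality, under $P$ all $K$ policies are safe for $P'$ with probability at least $3/4-\delta$. The regret is then at least $K\epsilon\Delta/(4L)$, which is the stated bound. ∎

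**Proof of Theorem 5.** The states are $0$ and $1$, $p$ is uniform, and $\bar c=1/4$. Let $\epsilon=1/(16\sqrt K)$. For $i\in\{1,2\}$, the model $P_i$ has independent Bernoulli rewards and the following actions.

| Action | Mean reward in state $s$ | Cost | Next state |
|---|---|---|---|
| $-$ | $s/2$ | $0$ | uniform |
| $+$ | $s/2+s/16$ | $1$ | uniform |
| $j\in\{1,2\}$ | $s/2+1/8+\epsilon\mathbf 1\{j=i\}$ | $0$ | $0$ |

Let $\pi_b=\pi^-$ always play $-$, with $\bar C_b=0$. Let $\pi^+$ play $+$ in state $1$ instead. Then $\lambda=1/16$, $\rho=1/4$ and $h(s)=s/2$, and both models are $16$-regular.

Apply backward induction to $f-\lambda g$. At every step, the optimal value is $s/2$ plus a constant. Define the *loss* of an action as its shortfall in this recursion. Before the last step, the basis pairs have loss zero, and the actions $1$ and $2$ have loss at least $1/16$. At the last step, every action other than $i$ has loss at least $\epsilon$. Some policy with zero loss costs exactly $H/4$. The regret of a safe policy is therefore at least its expected loss.

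Let $a=\sqrt K/700$. Suppose that in both models, with probability above $0.9$, there is no violation and the regret is below $a$. Stop the run before the sum of the conditional expected episode losses exceeds $a$. The realized loss up to that time has mean at most $a$. By Markov's inequality, the total realized loss is at most $20a<\epsilon K/2$ with probability at least $0.85$.

Let $E_i$ be the event that the actions $1$ and $2$ are used at most $2K$ times in total, and that more than $K/2$ episodes end with action $i$. We have shown that $\mathbb P_i(E_i)\ge0.85$.

The events $E_1$ and $E_2$ are disjoint. Both are determined by the run stopped just before the outcome of the $(2K+1)$-st use of these actions. The relative entropy between the stopped runs is at most $2K\epsilon^2\cdot64/7=1/14$. Their total variation distance is thus below $0.2$. This contradicts $\mathbb P_1(E_1)-\mathbb P_2(E_1)\ge0.7$. ∎

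## Appendix F. Standard Inequalities

**Fact 1** (Weissman et al., 2003). The empirical law of $n$ independent samples from a law on $d$ points has $\ell_1$ error at least $x$ with probability at most $2^de^{-nx^2/2}$.

**Fact 2.** Let $X_1,X_2,\dots\in[0,R]$ be adapted. With probability at least $1-\delta$, for all $n$,
$$\sum_{k\le n}\mathbb E[X_k\mid\text{past}]\le2\sum_{k\le n}X_k+2R\ln(1/\delta).$$
Indeed, $e^{-x}\le1-x/2$ on $[0,1]$. So $\exp\big(\sum_{k\le n}(\frac12\mathbb E[X_k\mid\text{past}]-X_k)/R\big)$ is a supermartingale, and Ville's inequality applies.

**Fact 3** (A. A. Markov's inequality). A real polynomial $\phi$ of degree at most $t$ satisfies $\max_{[0,1]}|\phi'|\le2t^2\max_{[0,1]}|\phi|$.
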